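# A SHORT PROOF OF THE UNITING CONTROL THEOREM FOR NONLINEAR DETECTABLE SYSTEMS

Claude

*Autonomous unpublished manuscript*

*Abstract*—A short proof is given for the theorem of Efimov and Fradkov on uniting two controllers by a dwell-time supervisor. The global controller practically stabilizes one output, and the local one stabilizes a second output locally and limits its growth. The outputs bound each other and are linked by a finite time detectability condition. A single inequality, written from the last instant of local control, gives the estimates of both outputs under disturbances. Without disturbances it also gives a settling time for the second output, provided that the detectability threshold exceeds the offset of the global estimate. An example shows that this time has to account for the dwell time.

## I. INTRODUCTION

A feedback that performs well near a target set may be useless far from it, while a globally valid feedback may be slow near the target. Uniting control combines two such laws so that each acts where it is effective.

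The problem goes back to [8]. Continuous, discontinuous, hybrid and time-varying solutions were studied in [4], [5], and acting disturbances in [1]. Dwell-time and hysteresis supervisors for families of input-to-output stable systems were analyzed in [3], where the output bound is obtained by induction over the switching instants. Hybrid output feedbacks with different objectives were united in [6]. For two outputs linked by detectability, Efimov and Fradkov [2, Theorem 1] obtained output estimates under disturbances and a settling time in their absence. Their proof splits the time axis by mode, lists three ways in which a global interval can begin, and treats the local intervals separately. It then estimates the transient first for one trajectory and afterwards uniformly.

In this paper that theorem is proved with the same assumptions and the same estimates. We fix a time $t$ and apply the estimate of the global controller once, starting from the last instant of local control. The resulting inequality holds whichever controller is active at $t$, and both parts of the theorem are read from it. The output bound during local control, and the scheme of the convergence argument (approach, detect, remain), come from [2]. Looking back to a last instant is a familiar device in boundedness proofs. The contribution is the shorter argument, together with a clarification of how the dwell time enters the settling time. No external result is used.

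Section II presents an example on the role of the dwell time. Section III contains the theorem and its proof. Section IV returns to the example to test the time estimate.

## II. MOTIVATING EXAMPLE

Consider the scalar system with two controls

$$\dot x=u+d,\qquad y=\psi=x,\qquad u_g=-x,\qquad u_l=-kx. \tag{1}$$

Let $d\equiv0$ and $x(0)=e$. The supervisor starts with $u_g$ and passes to $u_l$ at the first $t\ge\tau_D$ with $|x(t)|\le1$, where $1\le\tau_D\le k$. The goal is to reach the level $\lambda=e^{-k}$.

The global control needs one unit of time to go from $e$ to $1$, and the local one needs one unit to go from $1$ to $\lambda$. However, the switch takes place only at $\tau_D$. After it $x(t)=e^{1-\tau_D-k(t-\tau_D)}$, so the level $\lambda$ is first reached at

$$t^*=\tau_D+1-(\tau_D-1)/k>\tau_D. \tag{2}$$

Thus a settling time cannot be computed from the two controllers alone.

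## III. MAIN RESULT

Consider the system

$$\dot{\mathbf x}=\mathbf f(\mathbf x,\mathbf u,\mathbf d),\qquad \mathbf y=\mathbf h(\mathbf x),\qquad \psi=\eta(\mathbf x), \tag{3}$$

with state $\mathbf x\in\mathbb R^n$, initial state $\mathbf x_0$, control $\mathbf u$ and vector outputs $\mathbf y,\psi$. The maps $\mathbf f,\mathbf h,\eta$ are locally Lipschitz. Disturbances $\mathbf d$ are measurable and essentially bounded. Their essential supremum norms on $[s,t)$ and on $[0,\infty)$ are denoted by $\|\mathbf d\|_{[s,t)}$ and $\|\mathbf d\|$. A system is *forward complete* if all its solutions extend to $+\infty$. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning.

Throughout, the outputs are related by

$$|\mathbf h(\mathbf x)|\le\rho_1(|\eta(\mathbf x)|)+\rho_0,\qquad |\eta(\mathbf x)|\le\chi_1(|\mathbf h(\mathbf x)|)+\chi_0 \tag{4}$$

for all $\mathbf x$, where $\rho_1,\chi_1\in\mathcal K$ and $\rho_0,\chi_0\ge0$.

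The input norm operator $S\ge0$ satisfies $S[0,s,t]=0$ and $S[\mathbf d,s,t]\le S[\mathbf d,0,t]$ for $0\le s\le t$. This covers both operators considered in [2], namely $\|\mathbf d\|_{[s,t)}$ and $\int_s^t\omega(|\mathbf d(r)|)\,dr$ with $\omega\in\mathcal K$.

The following assumptions are those of [2], with the stability properties written out. They refer to every solution of the indicated closed loop, from any initial state, and to all $t\ge s\ge0$.

**Assumption 1.** *Under a continuous "global" control $\mathbf u_g(\mathbf x)$ the system (3) is forward complete, and for some $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K$, $\sigma\ge0$*

$$|\mathbf y(t)|\le\beta(|\mathbf y(s)|,t-s)+\gamma(S[\mathbf d,s,t])+\sigma. \tag{5}$$

□

This is a practical version of state independent input-to-output stability [7].

**Assumption 2.** *Under a continuous "local" control $\mathbf u_l(\mathbf x)$ the system (3) is forward complete, and for some $\alpha_1,\alpha_2,\alpha_3\in\mathcal K$, $\alpha\ge0$, $\beta'\in\mathcal{KL}$, $\Delta>0$*

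$$|\psi(t)|\le\alpha_1(t-s)+\alpha_2(|\psi(s)|)+\alpha_3(\|\mathbf d\|_{[s,t)})+\alpha, \tag{6}$$

$$|\psi(t)|\le\beta'(|\psi(s)|,t-s)\quad\text{if }\ \mathbf d\equiv0,\ \ |\psi(s)|\le\Delta. \tag{7}$$

□

**Assumption 3.** *There are $\delta(\Delta)\ge0$ and $T_{\Delta,\delta}>0$ with the following property. Under $\mathbf u_g$ with $\mathbf d\equiv0$, if $|\mathbf y|\le\delta(\Delta)$ on $[0,T_{\Delta,\delta})$, then $|\psi(t')|\le\Delta$ for some $t'\in[0,T_{\Delta,\delta})$.* □

By time invariance, Assumption 3 applies to every interval $[s,s+T_{\Delta,\delta})$.

Define the closed sets

$$\mathbf X_l=\{\mathbf x:|\eta(\mathbf x)|\le\Delta\},\qquad \mathbf X_\Delta=\{\mathbf x:|\eta(\mathbf x)|\le\beta'(\Delta,0)\}.$$

The uniting control is $\mathbf u=\mathbf u_{i(t)}(\mathbf x)$. The mode $i(t)\in\{l,g\}$ starts at $t_0=0$ with the value $l$ if $\mathbf x_0\in\mathbf X_l$, and with $g$ otherwise. It is constant on each $[t_j,t_{j+1})$ and changes to the other value at

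$$t_{j+1}=\begin{cases}\inf\{t\ge t_j+\tau_D:\ \mathbf x(t)\notin\mathbf X_\Delta\},& i(t_j)=l,\\[2pt] \inf\{t\ge t_j+\tau_D:\ \mathbf x(t)\in\mathbf X_l\},& i(t_j)=g.\end{cases} \tag{8}$$

The infimum is taken along the solution continued with the current control, and $\inf\emptyset=+\infty$. Since $\mathbf X_l$ is closed, every local interval begins in $\mathbf X_l$.

**Theorem 1.** *Let (4) and Assumptions 1–3 hold, and let $\tau_D>0$. For all $\mathbf x_0$ and $\mathbf d$, the solutions of (3), (8) exist for all $t\ge0$ and satisfy*

$$|\mathbf y(t)|\le\beta\big(\max\{|\mathbf h(\mathbf x_0)|,\rho_1(R)+\rho_0\},0\big)+\gamma(S[\mathbf d,0,t])+\sigma, \tag{9}$$

$$|\psi(t)|\le\chi_1\Big(3\beta\big(\rho_1(\max\{|\eta(\mathbf x_0)|,R\})+\rho_0,0\big)\Big)+\chi_1\big(3\gamma(S[\mathbf d,0,t])\big)+\chi_1(3\sigma)+\chi_0, \tag{10}$$

*where $R=\max\{\beta'(\Delta,0),\ \alpha_1(\tau_D)+\alpha_2(\Delta)+\alpha_3(\|\mathbf d\|)+\alpha\}$.*

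*If $\delta(\Delta)>\sigma$, then for any $\kappa\ge0$ and $\lambda>0$ there exist $T_\kappa\ge\tau_D$ and $T_\lambda\ge0$ with*

$$\beta(\rho_1(\kappa)+\rho_0,T_\kappa)+\sigma\le\delta(\Delta),\qquad \beta'(\Delta,T_\lambda)\le\lambda. \tag{11}$$

*For any such pair, $\mathbf d\equiv0$ and $|\eta(\mathbf x_0)|\le\kappa$ imply*

$$|\psi(t)|\le\lambda\quad\text{for all }\ t\ge T(\kappa,\lambda)=T_\kappa+T_{\Delta,\delta}+T_\lambda. \tag{12}$$

**Proof.** Switches are at least $\tau_D$ apart and both modes are forward complete, so solutions exist for all $t\ge0$. Whenever $i=l$ we have $|\psi|\le R$: this follows from (6) during the dwell time, and from (8) after it.

Fix $t$ and put

$$s=\sup\big(\{0\}\cup\{r\in[0,t]:\ i(r)=l\}\big).$$

Only $\mathbf u_g$ acts on $(s,t)$. Hence (5), which is valid also for $s=t$, gives

$$|\mathbf y(t)|\le\beta(|\mathbf y(s)|,t-s)+\gamma(S[\mathbf d,0,t])+\sigma. \tag{13}$$

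Either $s=0$ or, by continuity, $|\psi(s)|\le R$. So by (4)

$$|\mathbf y(s)|\le\max\{|\mathbf h(\mathbf x_0)|,\rho_1(R)+\rho_0\}\le\rho_1(\max\{|\eta(\mathbf x_0)|,R\})+\rho_0.$$

Substitution in (13) gives (9). With (4) and $\chi_1(a+b+c)\le\chi_1(3a)+\chi_1(3b)+\chi_1(3c)$, it also gives (10).

Now let $\delta(\Delta)>\sigma$, $\mathbf d\equiv0$ and $|\eta(\mathbf x_0)|\le\kappa$. Since $\beta,\beta'\in\mathcal{KL}$, all sufficiently large $T_\kappa,T_\lambda$ satisfy (11). Let $\theta\le\infty$ be the first instant with $i=l$, and suppose that $\theta\ge T_\kappa+T_{\Delta,\delta}$. On $[T_\kappa,T_\kappa+T_{\Delta,\delta})$ we then have $s=0$, so (13), (4) and (11) give $|\mathbf y|\le\delta(\Delta)$. By Assumption 3, $\mathbf x(t')\in\mathbf X_l$ for some $t'$ in this interval. As $t'\ge\tau_D$, rule (8) yields $\theta\le t'$, a contradiction.

Thus $\theta<T_\kappa+T_{\Delta,\delta}$. By (7), the solution continued from $\mathbf x(\theta)\in\mathbf X_l$ with $\mathbf u_l$ satisfies

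$$|\psi(t)|\le\beta'(\Delta,t-\theta)\le\beta'(\Delta,0),\qquad t\ge\theta.$$

It never leaves $\mathbf X_\Delta$, so there is no further switch. For $t\ge T(\kappa,\lambda)$ we have $t-\theta\ge T_\lambda$, and (12) follows from (11). ∎

Inequality (13) also retains the decay of the initial condition, which (9) discards. Keeping the alternative $s=0$ separate gives

$$|\mathbf y(t)|\le\max\{\beta(|\mathbf h(\mathbf x_0)|,t),\ \beta(\rho_1(R)+\rho_0,0)\}+\gamma(S[\mathbf d,0,t])+\sigma.$$

The statement in [2] asserts the existence of a time of the form (12) subject to (11), and Theorem 1 proves this assertion. The choice $T_\kappa\ge\tau_D$ is not mentioned there. It is always available, because any $T_\kappa$ satisfying (11) can be replaced by $\max\{T_\kappa,\tau_D\}$. The stronger reading, that *every* solution of (11) gives (12), is false, as Section IV shows. That reading becomes true, by the same proof, if the initial global interval is exempted from the dwell time.

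The argument also covers the hysteresis supervisor of [2, Theorem 2]. We state explicitly the condition $\beta'(\Delta,0)>\Delta$, which the proof in [2] uses.

**Theorem 2.** *Let (4) and Assumptions 1–3 hold. Suppose that $\beta'(\Delta,0)>\Delta$ and that $\mathcal N=\mathbf X_\Delta\setminus\mathbf X_l$ is bounded. Then the conclusions of Theorem 1 hold for $\tau_D=0$, with $R=\beta'(\Delta,0)$.*

**Proof.** Now $|\psi|\le\beta'(\Delta,0)$ whenever $i=l$, so it only remains to exclude accumulation of switches. On the compact closure of $\mathcal N$, let $L>0$ be a Lipschitz constant of $\eta$. Let $F>0$ bound $|\mathbf f(\mathbf x,\mathbf u_l(\mathbf x),\mathbf v)|$ on this set for $|\mathbf v|\le\|\mathbf d\|$.

Every finite local interval contains a passage through $\mathcal N$ from $|\psi|=\Delta$ to $|\psi|=\beta'(\Delta,0)$. It therefore lasts at least $(\beta'(\Delta,0)-\Delta)/(LF)$. Since the modes alternate, a bounded time interval contains finitely many switches. The rest of the proof of Theorem 1 is unchanged. ∎

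## IV. APPLICATION TO THE SCALAR SYSTEM

Return to (1) with $1\le\tau_D\le k$ and $S[d,s,t]=\|d\|_{[s,t)}$. By variation of constants, (4)–(7) hold with

$$\beta(r,t)=re^{-t},\qquad \beta'(r,t)=re^{-kt},\qquad \Delta=1,\qquad \rho_0=\chi_0=\sigma=\alpha=0,$$

and with $\rho_1,\chi_1,\gamma,\alpha_1,\alpha_2,\alpha_3$ equal to the identity. Since $y=\psi$, Assumption 3 holds with $\delta(\Delta)=1$ and any $T_{\Delta,\delta}=\varepsilon>0$. For $\kappa=e$ and $\lambda=e^{-k}$, the inequalities (11) reduce to $T_\kappa\ge1$ and $T_\lambda\ge1$.

The choice $T_\kappa=T_\lambda=1$ would give the time $2+\varepsilon$. By (2), this is smaller than the true settling time $t^*$ whenever $\tau_D\ge2+\varepsilon$. Hence the condition $T_\kappa\ge\tau_D$ cannot be omitted.

With $T_\kappa=\tau_D$ and $T_\lambda=1$, Theorem 1 gives $T=\tau_D+\varepsilon+1$, and

$$T-t^*=\varepsilon+(\tau_D-1)/k.$$

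For fixed $\tau_D$, this difference tends to zero as $\varepsilon\to0$ and $k\to\infty$. So (12) is asymptotically exact on this family.

## V. CONCLUSION

Under the assumptions of [2], the uniting control theorem follows from one application of the global estimate, started at the last instant of local control. This gives the output bounds in both modes at once. For zero disturbance and $\delta(\Delta)>\sigma$, it also gives the settling time $T_\kappa+T_{\Delta,\delta}+T_\lambda$, in which $T_\kappa$ is chosen no smaller than the dwell time.
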